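\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Om}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Um}{\mathcal{U}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\Top}{\mathsf{Top}}

\title{Fitting $\ALC$ and $\ALCI$ Ontologies over a Given Signature}
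\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether there is an ontology over a given signature that fits a collection of positive and negative examples, each consisting of an ABox and a conjunctive query (CQ) or a union of CQs. For unrestricted signatures, Funk, Grosser, and Lutz proved the problem \textsc{2ExpTime}-complete in \ALC{} and \ALCI{}, and they left the version with a signature open. We settle it for both logics and both query languages. For \ALCI{}, it is \textsc{2NExpTime}-complete in general. It is \textsc{2ExpTime}-complete if the signature contains the role names of the positive queries, a case that covers both unrestricted fitting and fitting without auxiliary symbols. For \ALC{}, it is decidable and \textsc{Ackermann}-complete under primitive recursive reductions, even if the signature is exactly that of the examples.
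\end{abstract}

\section{Introduction}

A fitting problem asks for a formal object, such as a program or a query, that agrees with a set of labeled examples. For description logic (DL) ontologies, \citet{FGL25} proposed examples $(\A,q)$ made of an ABox and a Boolean query. An ontology $\Om$ fits if $\A\cup\Om\models q$ holds for the positive examples and fails for the negative ones. Their main theorem says that, for conjunctive queries (CQs) and their unions (UCQs), the existence of a fitting \ALC- or \ALCI-ontology is \textsc{2ExpTime}-complete.

That theorem puts no limit on the vocabulary of the ontology, and its proof relies on this: the ontology has a fresh concept name for each element of a large finite interpretation. Such names mean nothing in the application. An engineer may want to avoid them, and may also want to exclude some symbols that occur in the data. Funk, Grosser, and Lutz accordingly list fitting with a given signature as a topic for future work.

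In this article, we determine the complexity of that problem. The input is a collection of examples $E$ and a finite signature $\Sigma$, and the ontology may only use symbols from $\Sigma$. We write $\sig(E)$ for the set of concept and role names in $E$.

\begin{theorem}\label{thm:main}
Let $\Q\in\{\mathrm{CQ},\mathrm{UCQ}\}$.
\begin{enumerate}
\item $(\ALCI,\Q)$-ontology fitting with signature is \textsc{2ExpTime}-complete on inputs where $\Sigma$ contains all role names that occur in the queries of positive examples. Hardness holds for $\Sigma=\sig(E)$.
\item On arbitrary inputs, it is \textsc{2NExpTime}-complete.
\item $(\ALC,\Q)$-ontology fitting with signature is \textsc{Ackermann}-complete under primitive recursive reductions. Hardness holds for $\Sigma=\sig(E)$ and a single negative example.
\end{enumerate}
\end{theorem}

Unrestricted fitting is the special case in which $\Sigma$ consists of $\sig(E)$ and two further role names (Proposition~\ref{prop:spare}). Point~1 thus extends the known upper bound for \ALCI{}; its lower bound is inherited from \citep{FGL25}. By Point~3, no such extension exists for \ALC{}. Once auxiliary symbols are forbidden, the weaker logic has by far the harder fitting problem, and the size of its smallest fitting ontologies has no primitive recursive bound.

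We characterize fitting in terms of finite interpretations that contain no two bisimilar elements. In \ALCI{}, a single place where an edge is dispensable suffices to tell apart all elements of a suitably built connected interpretation. This leads to a mosaic procedure. In \ALC{}, an element can only be recognized by what lies below it. Examples can therefore force two elements to coincide, and we iterate this effect to build a linear order of Ackermannian length. The matching upper bound limits how long such an iteration can go on.

The longer proofs are collected in the appendix.

\paragraph{Related Work.}
The closest work is \citep{FGL25}. From it we take the interpretations $\I_{\A,h}$, the description of a finite interpretation by an ontology, the use of mosaics, and the idea of forcing query variables into the ABox. \citet{GL26} study the same kind of examples for Horn DLs and observe that auxiliary symbols affect the existence of fittings for CQs. \citet{HJLR25} use interpretations as examples. For separating \emph{concepts}, signatures and helper symbols have been studied by \citet{JLPW21,JLPW22}. They show for \ALCI{} that helper symbols can be simulated unless a type determines its bisimulation class, and our forks adapt this idea to ontologies. The upper bound for \ALC{} is similar in spirit to pumping arguments for tree automata with global disequality constraints \citep{BCGJV10}. We know of no earlier decidability result for the problems in Theorem~\ref{thm:main}.

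\section{Preliminaries}

\subsection*{Description Logic}

We use the standard syntax and semantics of \ALC{} and \ALCI{} \citep{BHLS17}. An \emph{ontology} is a finite set of concept inclusions. An \emph{ABox} $\A$ is a finite non-empty set of assertions $A(a)$ and $r(a,b)$, with $A$ a concept name and $r$ a role name. Its individuals, which denote themselves, form the set $\ind(\A)$.

A \emph{signature} is a finite set of concept and role names. The following notions refer to a signature $\Sigma$ and a logic $\Lm\in\{\ALC,\ALCI\}$ given by the context. A \emph{$\Sigma$-interpretation} interprets all other names as empty. A \emph{role} is a role name from $\Sigma$ or, if $\Lm=\ALCI$, the inverse of one. We call $e$ an \emph{$r$-neighbor} of $d$ in $\I$ if $(d,e)\in r^\I$; in \ALC{} we also say \emph{successor}. A \emph{path} is a sequence $w=d_0r_1d_1\cdots r_kd_k$ of $k\geq0$ \emph{steps} in which each $r_i$ is a role and $d_i$ is an $r_i$-neighbor of $d_{i-1}$. We then say that $\tail(w)=d_k$ is \emph{reachable} from $d_0$. The \emph{unraveling} of $\I$ at $d$ is the tree of all paths that start at $d$. In it, $w$ has the concept names of $\tail(w)$, and $wre$ is an $r$-neighbor of $w$.

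\emph{Bisimulations} are defined as usual, with respect to the concept names in $\Sigma$ and the roles, and $\sim$ denotes bisimilarity. Bisimilar elements satisfy the same $\Lm$-concepts over $\Sigma$. In a finite interpretation $\I$, non-bisimilar elements are separated by such a concept of role depth at most $|\Delta^\I|$. A $\Sigma$-interpretation is \emph{reduced} if no two distinct elements are bisimilar. The quotient of a $\Sigma$-interpretation by $\sim$ is reduced, and the quotient map is a bisimulation.

\subsection*{Queries}

A \emph{CQ} is an existentially closed conjunction of atoms $A(t)$ and $r(t,t')$ whose terms are variables or individuals. A \emph{UCQ} is a disjunction of CQs. We write $\A\cup\Om\models q$ if $q$ holds in all models of $\A$ and $\Om$. We use that \ALCI{} is \emph{finitely controllable}: if $\A\cup\Om\not\models q$ for a UCQ $q$, then $q$ fails in a finite model of $\A$ and $\Om$ \citep{BGO14,GIM18}.

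\subsection*{Fitting with a Signature}

An \emph{ABox-$\Q$ example} is a pair $(\A,q)$ where $q\in\Q$ only uses individuals from $\A$. A \emph{collection} $E=(E^+,E^-)$ consists of finitely many positive and negative examples. We tacitly rename individuals so that different examples share none. An ontology $\Om$ \emph{fits} $E$ if $\A\cup\Om\models q$ holds for all $(\A,q)\in E^+$ and for no $(\A,q)\in E^-$. \emph{$(\Lm,\Q)$-ontology fitting with signature} is the problem of deciding, given $E$ and $\Sigma$, whether some $\Lm$-ontology over $\Sigma$ fits $E$. If $E^-=\emptyset$, then $\{\top\sqsubseteq\bot\}$ fits, so we assume $E^-\neq\emptyset$. Throughout, $n\geq2$ is the size of the input $(E,\Sigma)$.

\begin{example}
Let $E^-=\{(\{r(a,b)\},r(b,a))\}$ and
\[E^+=\{\,(\{r(a,b)\},\exists x\,r(b,x)),\ (\{r(a,a),r(b,b)\},r(a,b))\,\}.\]
The ontology $\{\top\sqsubseteq\exists r.\top,\ A\sqsubseteq\forall r.\neg A,\ \neg A\sqsubseteq\forall r.A\}$ fits $E$, since it is inconsistent with loops. No \ALC-ontology over $\{r\}$ fits $E$. By the negative and the first positive example, it would have a model in which every element has a successor. Such a model is bisimilar to two disjoint loops, and these refute the second positive example.
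\end{example}

Let $F_0(x)=x+1$, $F_{i+1}(x)=F_i^{x+1}(x)$, and $F_\omega(x)=F_{x+1}(x)$. The class \textsc{Ackermann} consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Applying a primitive recursive function to such a time bound yields a bound of the same form, and hard problems for the class are not primitive recursive \citep{Schmitz16}.

\section{Characterization for \ALC{} and \ALCI{}}\label{sec:char}

A \emph{$\Sigma$-homomorphism} from an ABox $\A$ to a $\Sigma$-interpretation $\I$ is a map $h\colon\ind(\A)\to\Delta^\I$ that preserves the assertions whose symbol is in $\Sigma$. The interpretation $\I_{\A,h}$ consists of \emph{all} assertions of $\A$ and, for each $a\in\ind(\A)$, a copy of the unraveling of $\I$ at $h(a)$ whose root is identified with $a$. Each of its elements is bisimilar to the element of $\I$ that it copies.

\begin{theorem}\label{thm:char}
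Let $E$ be a collection of ABox-UCQ examples with $E^-\neq\emptyset$, $\Sigma$ a signature, and $\Lm\in\{\ALC,\ALCI\}$. The following are equivalent:
\begin{enumerate}
\item some $\Lm$-ontology over $\Sigma$ fits $E$;
\item there is a finite reduced $\Sigma$-interpretation $\I$ such that
\begin{enumerate}
\item for each $(\A,q)\in E^-$, some $\Sigma$-homomorphism $h$ from $\A$ to $\I$ satisfies $\I_{\A,h}\not\models q$;
\item for each $(\A,q)\in E^+$, every $\Sigma$-homomorphism $h$ from $\A$ to $\I$ satisfies $\I_{\A,h}\models q$.
\end{enumerate}
\end{enumerate}
\end{theorem}

We call such an $\I$ a \emph{witness}. The essential difference from the characterization in \citep{FGL25} is that $\I$ must be reduced. We can no longer remove an unwanted cycle by unraveling, since the quotient restores it.

Conditions~(a) and~(b) depend on a limited amount of information about each element. A \emph{tree concept} is built from $\top$, concept names in $\Sigma$, $\sqcap$, and $\exists r$ for roles $r$, without using $\top$ as a conjunct. We also view it as a finite tree. Let $\Gamma$ contain $C$ and $\Diamond C$ for every tree concept $C$ with at most $n$ occurrences of names. Here $\Diamond C$ holds at $d$ if $C$ holds at some element reachable from $d$. The size of $\Gamma$ is exponential in a polynomial in $n$. The \emph{type} $\tp(d)$ is the set of members of $\Gamma$ that hold at $d$. Bisimilar elements have the same type. A homomorphism is \emph{typed} if it preserves types, and the \emph{profile} of a $\Sigma$-homomorphism $h$ is $\tp\circ h$.

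For $\tau\colon\ind(\A)\to2^\Gamma$, let the interpretation $\A^\tau$ extend $\A$ by attaching to each $a$ all tree concepts in $\tau(a)$, and by adding a disjoint copy of $C$ for each $\Diamond C\in\tau(a)$.

\begin{lemma}\label{lem:profile}
If $(\A,q)$ is an example in $E$ and $h$ has profile $\tau$, then $\I_{\A,h}\models q$ if and only if $\A^\tau\models q$.
\end{lemma}
\begin{proof}
There is a homomorphism from $\A^\tau$ to $\I_{\A,h}$ that fixes the individuals. Conversely, the image of a CQ from $q$ in $\I_{\A,h}$ consists of assertions of $\A$ and of trees with at most $n$ atoms inside the unravelings. A tree $C$ in the unraveling at $a$ satisfies $C\in\tau(a)$ if its root is $a$, and $\Diamond C\in\tau(a)$ otherwise. So the image maps to $\A^\tau$.
\end{proof}

The next lemma lets us check that a construction preserves types.

\begin{lemma}\label{lem:types}
Let $\I,\J$ be $\Sigma$-interpretations and let $\tau$ label each element of $\J$ with a type realized in $\I$. Then $\tp(x)=\tau(x)$ for all $x\in\Delta^\J$, provided that
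\begin{enumerate}
\item each $x$ satisfies exactly the concept names in $\tau(x)$;
\item for each $(x,y)\in r^\J$, some $(d,e)\in r^\I$ has types $(\tau(x),\tau(y))$;
\item if $\exists r.C\in\tau(x)$, then $C\in\tau(y)$ for an $r$-neighbor $y$ of $x$, and if $\Diamond C\in\tau(x)$, then $C\in\tau(y)$ for some $y$ reachable from $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For tree concepts, use induction, with Conditions~2 and~3 giving the two directions for $\exists r.C$. For $\Diamond C$, one direction is Condition~3. For the other, $C\in\tau(y)$ implies $\Diamond C\in\tau(y)$, and Condition~2 propagates $\Diamond C$ backwards along paths.
\end{proof}

In particular, no type changes if we add $r$-edges between types that are already joined by an $r$-edge. We will also remove edges. For this, we fix at each element $d$ at most $|\Gamma|$ \emph{listed steps}: one to a neighbor that witnesses each $\exists r.C\in\tp(d)$, and the first step of a shortest path to an instance of $C$ for each $\Diamond C\in\tp(d)$ with $C\notin\tp(d)$. These steps suffice for Condition~3.

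We close this section by locating the unrestricted problem.

\begin{proposition}\label{prop:spare}
Let $\Lm\in\{\ALC,\ALCI\}$ and let $u,v\notin\sig(E)$ be distinct role names. If some $\Lm$-ontology fits $E$, then so does one over $\sig(E)\cup\{u,v\}$.
\end{proposition}

\section{Upper Bounds}\label{sec:upper}

It suffices to treat UCQs. Both upper bounds use the following notion. A \emph{fork} is an element that has, for some role $r$, two non-bisimilar $r$-neighbors of the same type. A copy of a fork may omit one of these neighbors. An ontology can detect the omission, but the types stay the same. Forks thus take over the task of auxiliary symbols.

\subsection{The Case of \ALCI{}}

A \emph{component} of an ABox is a maximal set of individuals connected by role assertions over $\Sigma$, together with the assertions over $\Sigma$ on these individuals. A \emph{policy} $P$ assigns to each component $\B$ of a positive ABox a set $P(\B)$ of maps $\ind(\B)\to2^\Gamma$. It is \emph{sound} if $\A^\tau\models q$ whenever $(\A,q)\in E^+$ and the restriction of $\tau$ to each component $\B$ of $\A$ is in $P(\B)$. An interpretation \emph{obeys} $P$ if, for every such $\B$, all homomorphisms from $\B$ to it have their profile in $P(\B)$. We use the same term for structures labeled with subsets of $\Gamma$, where labels replace types and determine the concept names.

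Let $\B$ be a component of a negative ABox. A map $\tau$ is \emph{realizable for $\B$} if it is the profile of a homomorphism from $\B$ to a finite connected reduced interpretation that obeys $P$.

\begin{lemma}\label{lem:policy}
A witness exists if and only if there is a sound policy such that each $(\A,q)\in E^-$ has a map $\tau$ with $\A^\tau\not\models q$ whose restrictions to the components of $\A$ are realizable.
\end{lemma}
\begin{proof}
Given a witness $\I$, let $P(\B)$ be the set of profiles of homomorphisms from $\B$ to $\I$. Homomorphisms on different components can be combined freely, so $P$ is sound by Lemma~\ref{lem:profile}. The connected components of $\I$ provide realizability.

Conversely, take the disjoint union of the realizing interpretations, keeping only one from each isomorphism class. In \ALCI{}, two connected reduced interpretations with a pair of bisimilar elements are isomorphic. The union is therefore reduced. It obeys $P$ and is a witness by Lemma~\ref{lem:profile}.
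\end{proof}

Fix a policy $P$. To decide realizability, we first show that one fork suffices to remove all short cycles outside the ABox. Loops and parallel edges count as cycles.

\begin{lemma}\label{lem:codeI}
Let $\Cm$ be a finite connected reduced interpretation with a fork, and $f$ a homomorphism from a component $\B$ to $\Cm$. There is a finite connected reduced model $\Hm$ of $\B$ such that
\begin{enumerate}
\item $f$ extends to a typed homomorphism $\pi$ from $\Hm$ to $\Cm$;
\item without the edges of $\B$, the undirected graph of $\Hm$ has no cycle of length at most $n$ and no path of length at most $n$ between distinct individuals.
\end{enumerate}
\end{lemma}

For an element $d$, put $\mu_0(d)=\tp(d)$ and
\[\mu_{i+1}(d)=\bigl(\tp(d),\{(r,\mu_i(e))\mid e\text{ is an $r$-neighbor of }d\}\bigr).\]
We view $\mu_i(d)$ as a tree of depth at most $i$ with nodes labeled by subsets of $\Gamma$ and edges labeled by roles, in which no node has two equal $r$-subtrees. Let $b=|\Gamma|+2n+2$. A \emph{mosaic} is any tree of this kind that has depth at most $n$ and outdegree at most $b$, obeys $P$, and whose root label $t$ satisfies the following for all members of $\Gamma$:
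\begin{itemize}
\item $\top\in t$, and $C\sqcap C'\in t$ if and only if $C,C'\in t$;
\item $\exists r.C\in t$ if and only if the label of some $r$-child contains $C$;
\item $C\in t$ implies $\Diamond C\in t$, and all children agree with $t$ on each $\Diamond C$.
\end{itemize}
Let $m{\downarrow}$ be $m$ cut to depth $n-1$, with duplicates merged. A set of mosaics forms an interpretation: $m$ has the concept names in its root label, and $m'$ is an $r$-neighbor of $m$ if $m'{\downarrow}$ is an $r$-subtree of the root of $m$ and $m{\downarrow}$ is an $r^-$-subtree of the root of $m'$.

Starting with all mosaics, we repeatedly delete a mosaic $m$ if
\begin{itemize}
\item some $r$-subtree of its root is not $m'{\downarrow}$ for any $r$-neighbor $m'$, or
\item its root label contains some $\Diamond C$, but no mosaic with $C$ in its root label is reachable.
\end{itemize}
Let $\Gm$ be the result. By induction on concepts, the type of each $m$ in $\Gm$ is its root label. By induction on depth, $\mu_n(m)=m$, so $\Gm$ is reduced. Moreover, suppose that $\J$ obeys $P$ and has at most $b$ steps at each element. Then none of the mosaics $\mu_n(d)$ with $d\in\Delta^\J$ is ever deleted, so $\mu_n$ is a typed homomorphism from $\J$ to $\Gm$.

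\begin{lemma}\label{lem:mosaic}
A map $\tau$ is realizable for $\B$ if and only if it is the profile of a homomorphism $f$ from $\B$ to $\Gm$ such that
\begin{enumerate}
\item $\B$, with the tree $f(a)$ attached at each individual $a$, obeys $P$;
\item the connected component $\Cm$ of $\Gm$ that contains the range of $f$ obeys $P$ or contains a fork.
\end{enumerate}
\end{lemma}

We can now prove the upper bounds in Points~1 and~2 of Theorem~\ref{thm:main}. Mosaics have exponential size. There are double exponentially many mosaics, maps $\tau$, and maps from an ABox to $\Gm$. For a given policy, the condition in Lemma~\ref{lem:policy} can thus be tested in double exponential time. A policy has double exponential size, so guessing it gives membership in \textsc{2NExpTime}.

Now assume that $\Sigma$ contains the role names of all positive queries. Let $(\A,q)\in E^+$, let $\B$ be a component of $\A$, and let $\A_\B$ be the restriction of $\A$ to $\ind(\B)$. The \emph{trace} of $\tau\colon\ind(\B)\to2^\Gamma$ is the set of connected components of CQs in $q$ that have a match in $\A_\B^\tau$. By our assumption, a match of such a connected CQ cannot move between components of $\A$. Whether $\A^\tau\models q$ hence only depends on the traces of the restrictions of $\tau$. Closing each $P(\B)$ under equality of traces therefore preserves soundness, and it clearly preserves realizability. There are at most $2^{n2^n}$ closed policies. Trying all of them gives membership in \textsc{2ExpTime}.

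\subsection{The Case of \ALC{}}

We bound the size of a smallest witness. In \ALC{}, a fork is only visible to the elements that reach it, and the counterpart of Lemma~\ref{lem:codeI} needs a stronger assumption. We say that $\Gm$ is \emph{flexible over} $S\subseteq\Delta^\Gm$ if
\begin{itemize}
\item $S$ is closed under successors and its elements are pairwise non-bisimilar;
\item every element outside $S$ has a successor outside $S$ and reaches a fork outside $S$.
\end{itemize}

\begin{lemma}\label{lem:code}
If $\Gm$ is finite and flexible over some set, then there is a finite reduced $\J$ with typed homomorphisms from $\Gm$ to $\J$ and from $\J$ to $\Gm$. Its size is bounded by a fixed primitive recursive function of $|\Delta^\Gm|+|\Sigma|$.
\end{lemma}

Let $\I$ be a witness. We keep a bounded bottom part of $\I$ and replace the rest by a small interpretation that is flexible over it. The obstacle is that some elements just above the bottom part have all their successors inside it. We choose the cut so that they can imitate elements that lie much higher.

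Let $\rho(d)$ be the number of elements reachable from $d$, and $S_j=\{d\mid\rho(d)\leq j\}$. This set is closed under successors. As $\I$ is reduced, $|S_j|$ is at most the number of isomorphism types of pointed $\Sigma$-interpretations with at most $j$ elements.

To the listed steps at $d$, add one that leads to a successor with maximal $\rho$, if $d$ has successors, and number the listed steps. Let $T(d)$ be the ordered tree of paths from $d$ that consist of at most $n$ listed steps. It has at most $D=(|\Gamma|+2)^n$ positions. The \emph{$j$-sketch} $\sk_j(d)$ records the shape of $T(d)$, its roles, and for each position with tail $e$ the type of $e$ and a \emph{name}. The name is $e$ if $e\in S_j$, and $*$ otherwise. We write $t\leq t'$ if $t'$ arises from $t$ by replacing zero or more stars with elements.

For given $j$, let $d\approx_0d'$ if $d$ and $d'$ have the same type and are equal or both outside $S_j$. Let $d\approx_{i+1}d'$ if $d\approx_0d'$ and, for all $r$, their $r$-successors meet the same $\approx_i$-classes. There is a strictly increasing primitive recursive function $\Phi$, independent of the input and of $\I$, such that for all $j\geq n$, the value $\Phi(j)$ exceeds $j$, the number of $j$-sketches, and
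\[|S_j|+n+D\cdot(\text{number of $\approx_n$-classes}).\]
We call $j\geq n$ \emph{stable} if every $d\in\Delta^\I$ has a $d^\circ\in\Delta^\I$ with $\sk_{\Phi(j)}(d^\circ)\leq\sk_j(d)$.

\begin{lemma}\label{lem:stable}
There is a stable $j\leq F_{c+2D+2}(n)$, where $c$ is a constant.
\end{lemma}

Choose a $\Sigma$-homomorphism as in Condition~(a) for each negative example, and let $R$ be the union of their ranges. Then $|R|\leq n$. In the next lemma, types are always evaluated in the whole of $\I$ and $\Gm$.

\begin{lemma}\label{lem:small}
If $j$ is stable, then there is a $\Sigma$-interpretation $\Gm$, of size bounded by a fixed primitive recursive function of $j$, such that
\begin{enumerate}
\item $\Gm$ is flexible over $S_j$;
\item the restriction of $\I$ to $R$ has a typed homomorphism to $\Gm$;
\item every restriction of $\Gm$ to at most $n$ elements has a typed homomorphism to $\I$.
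\end{enumerate}
\end{lemma}

Apply Lemma~\ref{lem:code} to this $\Gm$. By Point~2, the profiles chosen for the negative examples occur in the resulting $\J$. By Point~3, every profile of a positive ABox in $\J$ also occurs in $\I$. So $\J$ is a witness by Lemma~\ref{lem:profile}. By Lemma~\ref{lem:stable}, its size is at most $F_\omega(p(n))$ for a fixed primitive recursive $p$. Whether a given interpretation is a witness can be tested in elementary time. An exhaustive search thus proves the upper bound in Point~3 of Theorem~\ref{thm:main}.

\section{Lower Bounds}\label{sec:lower}

\subsection{The Case of \ALCI{}}

Unrestricted $(\ALCI,\mathrm{CQ})$-ontology fitting is \textsc{2ExpTime}-hard \citep{FGL25}. Add to an instance the positive example $(\{u(a,b),v(a,b)\},u(a,b))$ with $u,v$ fresh. Every ontology fits this example, so Proposition~\ref{prop:spare} yields the lower bound in Point~1 of Theorem~\ref{thm:main}.

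For Point~2, we use that role names outside $\Sigma$ allow a query to compare arbitrary elements of a witness.

\begin{theorem}
$(\ALCI,\mathrm{CQ})$-ontology fitting with signature is \textsc{2NExpTime}-hard.
\end{theorem}
\begin{proof}
We are given a set of tiles, compatibility relations $H_0,H_1$ for the two directions, a tile $t_0$, and $k$ in unary. It is \textsc{2NExpTime}-hard to decide whether the torus of side $2^{2^k}$ has a tiling that uses $t_0$. This is the torus tiling problem of \citet[Section~6.1]{BGG97}, with the initial condition coded into the tiles.

Let $\ell=k+4$. The signature $\Sigma$ contains role names $r,h_0,h_1$, \emph{level names} $L_0,K_0,\dots,L_\ell,K_\ell$, and \emph{data names}, which are the tiles and $Z_j^0,Z_j^1$ for $1\leq j<\ell$. All other symbols below are outside $\Sigma$. A \emph{grid element} is an instance of $L_0$. A \emph{branch} of a grid element $d_0$ is a sequence $d_0,e_1,d_1,\dots,e_\ell,d_\ell$ with $r(d_{j-1},e_j)$, $r(d_j,e_j)$, $K_j(e_j)$, and $L_j(d_j)$. Its $j$-th bit is $\beta$ if $Z_j^\beta(d_j)$ holds. We read its $k+3$ bits as a tuple $(p,i,x,c)$ with $p<2^k$. The tuple says that bit $p$ of coordinate $i$ of $d_0$ is $x$, and that $c$ is the carry at $p$ when this coordinate is incremented.

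Let $\A_o$ assert all data names of an individual $o$. The only negative example is $(\{L_0(a),t_0(a)\}\cup\A_o,\mathsf{Fail}(a))$. It says that its ABox maps to the witness. Dually, a positive example $(\A,\mathsf{Fail}(a))$ says that $\A$ does not map to the witness.

We can also express a rule $\A\to\varphi_1\vee\dots\vee\varphi_m$, where $\A$ is over $\Sigma$ and the $\varphi_i$ are conjunctions of atoms $\alpha=X_\alpha(a_\alpha)$ with $X_\alpha$ a data name. Extend $\A\cup\A_o$ by $s_\alpha(w_i,a_\alpha)$ if $\alpha$ occurs in $\varphi_i$, and by $s_\alpha(w_i,o)$ otherwise. The CQ $\exists w\bigwedge_\alpha\exists y\,(s_\alpha(w,y)\wedge X_\alpha(y))$ then holds exactly if some $\varphi_i$ does.

We require the following. Item~2 is expressed directly by tree-shaped CQs. The other items use rules and forbidden ABoxes in which every individual has a level name.
\begin{enumerate}
\item The level names are pairwise disjoint, and every grid element has a tile. For $1\leq j<\ell$, instances of $L_j$ satisfy exactly one of $Z_j^0,Z_j^1$, and instances of $L_{j+1}$ satisfy both.
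\item $L_0\sqsubseteq\exists r.K_0\sqcap\exists h_0.L_0\sqcap\exists h_1.L_0$, and $L_{j-1}\sqsubseteq\exists r.(K_j\sqcap\exists r^-.L_j)$ for $1\leq j\leq\ell$. For $j\leq k+1$ and both $\beta$, the latter also holds with $L_j\sqcap Z_j^\beta$ in place of $L_j$.
\item Branches of one grid element that agree on $(p,i)$ agree on $(x,c)$. If $p=0$, then $c=1$. Branches $(p,i,x,c)$ and $(p+1,i,x',c')$ of one grid element satisfy $c'=c\wedge x$.
\item If $h_i(d,d')$ for grid elements $d,d'$, then their tiles are related by $H_i$. Moreover, branches $(p,i',x,c)$ of $d$ and $(p,i',x',c')$ of $d'$ satisfy $x'=x\oplus c$ if $i'=i$, and $x'=x$ otherwise.
\end{enumerate}
The rules have polynomial size, since $p'\neq p$ and $p'\neq p+1$ have disjunctive normal forms of polynomial size. They give each grid element two coordinates, and $h_i$ increments coordinate $i$ modulo $2^{2^k}$.

It remains to say that grid elements with different tiles have different coordinates. For all tiles $t\neq t'$, we add one positive example. Its ABox contains $t(a_0)$ and $t'(a_1)$ and, for $\sigma,\beta\in\{0,1\}$,
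\begin{gather*}
L_0(a_\sigma),\quad L_0(a'_\sigma),\quad K_0(b_\sigma),\quad r(a_\sigma,b_\sigma),\quad r(a'_\sigma,b_\sigma),\\
s_{\sigma\beta}(w_\beta,a'_\sigma),\quad s_{\sigma\beta}(w_{1-\beta},a_\sigma).
\end{gather*}
Following \citet{Lutz08}, we use $W=r\circ r^-$ as a step that may stay in place. For each $\sigma$, the CQ asserts a branch from $a_\sigma$ to a variable $z_\sigma$. For $1\leq j\leq k+2$, it has a variable $v_j$ and, for all $\sigma,\beta$, the \emph{test}
\[\exists y\,\exists u\ \bigl(s_{\sigma\beta}(v_j,y)\wedge W^{j+1}(y,u)\wedge Z_j^{\beta'}(u)\wedge W^{\ell-j}(u,z_\sigma)\bigr),\]
where $\beta'=1-\beta$ if $(\sigma,j)=(1,k+2)$, and $\beta'=\beta$ otherwise.

Consider a branch $a_\sigma=d_0,e_1,\dots,d_\ell$ in $\I_{\A,h}$. Each $v_j$ must be mapped to $w_0$ or $w_1$. If it is mapped to $w_{1-\beta}$, then $y=a_\sigma$ and the test succeeds with $u=d_{j+1}$. If it is mapped to $w_\beta$, then $y=a'_\sigma$. The $r$-edges of $\I_{\A,h}$ form an undirected forest. Since the level names are disjoint, $a'_\sigma,b_\sigma,d_0,e_1,\dots,d_\ell$ is a simple path in it, of length $2\ell+2$. The test describes a walk of the same length between the same endpoints. This forces $u=d_j$, so the test succeeds exactly if bit $j$ of the branch is $\beta'$. Hence the CQ holds exactly if $h(a_0)$ and $h(a_1)$ have branches that agree on $(p,i)$ and differ on $x$. By Item~2, $h(a_0)$ and $h(a_1)$ can be any grid elements with tiles $t$ and $t'$.

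In a witness, all coordinate pairs thus occur and determine the tile, which gives a tiling that uses $t_0$. Conversely, take a tiled torus. Give each of its elements a private $K_0$-successor and a private tree with one correctly labeled branch for each $(p,i)$, where branches with equal first bits share their beginning. Add an isolated element that has all data names. This interpretation satisfies Conditions~(a) and~(b). It is reduced: grid elements differ in their branches, and every attached element is determined by its level name, its grid element, and its address in the tree.
\end{proof}

\subsection{The Case of \ALC{}}

\begin{theorem}\label{thm:ack}
$(\ALC,\mathrm{CQ})$-ontology fitting with signature is \textsc{Ackermann}-hard under primitive recursive reductions, even if $\Sigma=\sig(E)$ and $|E^-|=1$.
\end{theorem}

We first replace examples by a more convenient formalism. A \emph{rule} is now an inclusion $C\sqsubseteq\exists r.\top$ or an expression $\A\to C_1(a_1)\vee\dots\vee C_k(a_k)$, where $k\geq0$, $C$ and the $C_i$ are concept names, and $a_i\in\ind(\A)$. The latter holds in $\I$ if each homomorphism $h$ from $\A$ to $\I$ has an $i$ with $h(a_i)\in C_i^\I$. Using $k=0$ and disjunctive normal form, rules can \emph{forbid} existential positive formulas.

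\begin{lemma}\label{lem:rules}
From a finite set of rules over $\Sigma_0$ and a concept name $G\in\Sigma_0$, one can compute in polynomial time a collection $E$ of ABox-CQ examples with $|E^-|=1$ such that the following are equivalent:
\begin{enumerate}
\item some \ALC-ontology over $\sig(E)$ fits $E$;
\item the rules hold in a finite reduced $\Sigma_0$-interpretation in which $G$ is non-empty.
\end{enumerate}
\end{lemma}

Fix a language in \textsc{Ackermann}. Two-counter machines simulate Turing machines with elementary overhead \citep{Minsky67}. From an input word, we can thus compute in primitive recursive time a number $x$ and a deterministic two-counter machine with the following property. Started with empty counters, it reaches the state $\mathsf{acc}$ within $F_\omega(x)$ steps if the word is in the language, and never reaches it otherwise. We let the machine loop instead of halting. Put $m=x+4$.

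\paragraph{A long timeline.}
We define vectors $c(t)=(c_m(t),\dots,c_1(t))$ for $t\geq2$. Let $c(2)=(1,\dots,1)$. If $c(t)\neq0$, take the least $j$ with $c_j(t)>0$. Obtain $c(t+1)$ by decrementing $c_j$, setting $c_i$ to $t$ for $1<i<j$, and finally, if $j>1$, setting $c_1$ to the new value of $c_2$. The vectors decrease lexicographically, so $c(T)=0$ for some $T$.

A \emph{$j$-block} is a maximal interval on which $c_m,\dots,c_{j+1}$ are constant. For $j\geq2$, a $j$-block that starts at $s$ has $c_j(s)=\dots=c_1(s)=s-1$, and $c_j$ does not increase within it. Also, $c_1\leq c_2$ always holds. This gives:
\begin{description}
\item[(B1)] $c_j(t)$ is smaller than the start of the $j$-block of $t$ and smaller than the start of the $2$-block of $t$;
\item[(B2)] in a $2$-block that starts at $s$, $(c_2,c_1)$ runs through all $(v,u)$ with $u\leq v<s$.
\end{description}
For $j\geq2$, let $e_j(s)$ be the first number after a $j$-block that starts at $s$. Then $e_2(s)\geq s+1$ and $e_{j+1}(s)=e_j^s(s)$. By induction, $e_j(y+1)\geq F_{j-2}(y)+1$. As $T+1=e_m(2)$ and $F_i(1)\geq i+2$, we get
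\[T\geq F_{x+2}(1)\geq F_{x+1}(x+3)\geq F_\omega(x)+2.\]

The intended model $\N$ has domain $\{0,\dots,T\}$. Its concept names, called \emph{labels}, are $B_0$, $B_1$, and $Q_s$ for each state $s$. The elements $0$ and $1$ have labels $B_0$ and $B_1$. Each $t\geq1$ has a $p$-edge to $t-1$. Each $t\geq2$ has a $c_i$-edge to $c_i(t)$ for all $i$. If the machine is in configuration $(s,v_1,v_2)$ after $t-2$ steps, then $t$ has label $Q_s$, a $k_1$-edge to $v_1$, and a $k_2$-edge to $v_2$. All edges lead to smaller numbers, and the $p$-edges show that $\N$ is reduced. We write $N(z)$ for $\bigvee_sQ_s(z)$.

\paragraph{Comparing elements.}
We define the following existential positive formulas:
\begin{align*}
\mathsf{eq}_j(y,z)&=\textstyle\bigwedge_{i>j}\exists u\,(c_i(y,u)\wedge c_i(z,u)),\\
\mathsf{lex}_j[\varphi](y,z)&=\textstyle\bigvee_{i>j}\bigl(\mathsf{eq}_i(y,z)\wedge\exists u\exists v\,(c_i(y,u)\wedge c_i(z,v)\wedge\varphi(u,v))\bigr),\\
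\mathsf{base}(u,v)&=(B_0(u)\wedge(B_1(v)\vee N(v)))\vee(B_1(u)\wedge N(v)),\\
u\prec_0v&=\exists w\exists v'\,(p(v,v')\wedge c_2(w,v')\wedge c_1(w,u)),\\
u\prec_{i+1}v&=\mathsf{base}(u,v)\vee\mathsf{lex}_0[\prec_i](v,u)\qquad(i=0,1).
\end{align*}

\begin{lemma}\label{lem:order}
On every initial segment of $\N$, the formula $\prec_2$ defines $<$.
\end{lemma}
\begin{proof}
Each $\prec_i$ implies $<$, because $c_1\leq c_2$ and the vectors decrease. Conversely, let $y<z$ be in the segment. If $y\leq1$, then $\mathsf{base}$ applies. Otherwise, it suffices to show $u\prec_1v$ for the entries $u<v$ at which $c(z)$ and $c(y)$ first differ. If $u\leq1$, then $\mathsf{base}$ applies again. Otherwise, it suffices to show $u'\prec_0v'$ for the entries $u'<v'$ at which $c(v)$ and $c(u)$ first differ. By (B1), the $2$-block of $v$ ends before $y$, so it lies in the segment. Also by (B1), it starts after $v'$. By (B2), it contains a $w$ with $c_2(w)=v'-1$ and $c_1(w)=u'$.
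\end{proof}

Let $\mathsf{step}_s(y,\bar u,\bar v)$ say that $1\leq y<T$ and that $y+1$ has label $Q_s$, $c_i$-successors $u_i$, and $k_i$-successors $v_i$. View the roles as partial functions. The definitions of $c(t)$ and of the machine then make $\mathsf{step}_s$ a Boolean combination of label tests and equations between terms. For instance, a zero test is $B_0(k_i(y))$, a decrement is $v_i=p(k_i(y))$, an increment is $p(v_i)=k_i(y)$, and a reset is $u_i=y$. The case $B_1(y)$ requires the initial state, $u_i=y$, and $B_0(v_i)$.

On initial segments, the negations of these atoms are existential positive. Indeed, inequality is expressed by $\prec_2$, the absence of a label by the other labels, and the labels determine where a function is undefined. So we can compute an existential positive formula $\mathsf{wrong}_s$ that is equivalent to $\neg\mathsf{step}_s$ on every initial segment of $\N$.

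\paragraph{The rules.}
Let $\mathsf{low}_j=\mathsf{eq}_j\vee\mathsf{lex}_j[\prec_2]$. We use rules that express the following.
\begin{description}
\item[(R1)] The labels are pairwise disjoint, and every element with an incoming edge has a label. Instances of $B_0$ have no successor. Instances of $B_1$ have a $p$-successor, and all their outgoing edges are $p$-edges into $B_0$. Instances of $Q_s$ have a successor for every role.
\item[(R2)] The formula $N(z)\wedge N(y)\wedge r(z,y)\wedge\mathsf{low}_j(y,z)$ is forbidden, both for $r=c_j$ with $1\leq j\leq m$ and for $r\in\{p,k_1,k_2\}$ with $j=0$.
\item[(R3)] The formula $Q_s(z)\wedge p(z,y)\wedge\bigwedge_ic_i(z,u_i)\wedge\bigwedge_ik_i(z,v_i)\wedge\mathsf{wrong}_s(y,\bar u,\bar v)$ is forbidden.
\end{description}
These rules hold in $\N$. For (R2), note that $y$ precedes the $j$-block of $z$, by (B1) if $j\geq1$ and trivially if $j=0$. So $c(y)$ is lexicographically larger than $c(z)$ on the indices above $j$.

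\begin{lemma}\label{lem:standard}
If $\I$ is a finite reduced model of the rules, then each labeled element of $\I$ is bisimilar to an element of $\N$.
\end{lemma}
\begin{proof}
Call an element \emph{standard} if it is bisimilar to an element of $\N$. Since $\I$ and $\N$ are reduced, the standard elements form a copy of an initial segment of $\N$, and we identify them with numbers. Existential positive formulas that hold in this segment also hold in $\I$. Let $X_m$ be the set of labeled elements that are not standard, and assume $X_m\neq\emptyset$. By (R1), its members satisfy $N$.

For $j=m,\dots,1$, we show that all $c_j$-successors of members of $X_j$ are standard. We then let $d_j$ be the largest of them and set $X_{j-1}=\{z\in X_j\mid(z,d_j)\in c_j^\I\}$, which is non-empty.

Suppose that $X_m,\dots,X_j$ have been defined, with $j\geq0$. We claim that $\mathsf{low}_j(y,z)$ holds for all $y\in X_m$ and $z\in X_j$. If $y\in X_j$, then $d_m,\dots,d_{j+1}$ witness $\mathsf{eq}_j(y,z)$. Otherwise, $y\in X_i\setminus X_{i-1}$ for some $i>j$. Then $\mathsf{eq}_i(y,z)$ holds, $y$ has a standard $c_i$-successor $u<d_i$, and $z$ has the $c_i$-successor $d_i$. Lemma~\ref{lem:order} gives $u\prec_2d_i$, which proves the claim.

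For $j\geq1$, the claim and (R2) show that no $c_j$-successor of a member of $X_j$ lies in $X_m$. These successors are labeled and hence standard, as required.

Finally, take $z\in X_0$. The claim and (R2) show that its successors for $p,k_1,k_2$ are standard, too. By (R3), every choice of successors $y,\bar u,\bar v$ satisfies $\mathsf{step}_s$, where $Q_s$ is the label of $z$. Now $y$ determines $\bar u$ and $\bar v$, and $\bar u=c(y+1)$ determines $y$. So $z$ has exactly the label and the successors of the element $y+1$ of $\N$. It is thus standard, a contradiction.
\end{proof}

Consequently, the rules have a finite reduced model with non-empty $Q_{\mathsf{acc}}$ if and only if the machine reaches $\mathsf{acc}$. The rules are computable in elementary time from $m$ and the machine, so Lemma~\ref{lem:rules} completes the proof of Theorem~\ref{thm:ack}.

\begin{corollary}
For collections $E$ of ABox-CQ examples that have a fitting \ALC-ontology over $\sig(E)$, the size of the smallest such ontology is not bounded by any primitive recursive function of the size of $E$.
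\end{corollary}
\begin{proof}
CQ entailment in \ALC{} is in \textsc{ExpTime} \citep{Lutz08}. A primitive recursive bound would thus make exhaustive search a primitive recursive decision procedure, contradicting Theorem~\ref{thm:ack}.
\end{proof}

\section{Conclusion}

We have determined the complexity of fitting \ALC- and \ALCI-ontologies over a given signature to ABox-CQ and ABox-UCQ examples. The two logics have the same complexity when the vocabulary is free, but are far apart when it is prescribed. Our upper bounds also apply to atomic queries and full CQs, for which we have not determined the exact complexity. It would also be interesting to add number restrictions, which let an ontology tell elements apart by counting otherwise identical successors.

\appendix

\section{Proofs for Section~\ref{sec:char}}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Both directions use the following fact, proved by mapping the unravelings step by step.
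\begin{itemize}
\item[$(*)$] If $\J$ is a model of $\A$ in which each individual $a$ is bisimilar to $h(a)$, then there is a homomorphism from $\I_{\A,h}$ to $\J$ that fixes the individuals.
\end{itemize}

``$1\Rightarrow2$''. Let $\Om$ fit $E$. For each $e=(\A,q)\in E^-$, finite controllability gives a finite model $\J_e$ of $\A$ and $\Om$ that refutes $q$. Let $\I$ be the quotient by $\sim$ of the $\Sigma$-reduct of $\biguplus_e\J_e$. Condition~(a) follows from $(*)$, with $h$ the quotient map. For Condition~(b), every element of $\I_{\A,h}$ is bisimilar to an element of some $\J_e$. So $\I_{\A,h}$ is a model of $\A$ and $\Om$, and it satisfies $q$.

``$2\Rightarrow1$''. As $\I$ is finite and reduced, each $d\in\Delta^\I$ has an $\Lm$-concept $V_d$ over $\Sigma$ with $V_d^\I=\{d\}$. We use these concepts in place of the fresh names of \citep{FGL25}. Let $\Om$ contain $\top\sqsubseteq\bigsqcup_dV_d$, and $V_d\sqcap V_e\sqsubseteq\bot$ for $d\neq e$. Further, let $X$ range over the concept names in $\Sigma$ and the concepts $\exists r.V_e$. Include $V_d\sqsubseteq X$ if $d\in X^\I$, and $V_d\sqsubseteq\neg X$ otherwise.

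Then $\I$ is a model of $\Om$, and so is each $\I_{\A,h}$. By Condition~(a), $\Om$ fits the negative examples. Let $(\A,q)\in E^+$ and let $\J$ be a model of $\A$ and $\Om$. The map that sends the instances of $V_d$ to $d$ is a bisimulation from $\J$ to $\I$. Its restriction $h$ to $\ind(\A)$ is a $\Sigma$-homomorphism. Condition~(b) and $(*)$ give $\J\models q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spare}]
Take a witness $\I$ for some signature $\Sigma'\supseteq\sig(E)$, without loss of generality with $u,v\notin\Sigma'$. Keep the symbols of $\sig(E)$. Interpret $u$ as the identity relation plus the union of all other roles, and drop the remaining symbols. Attach to the $i$-th element of $\I$ a private outgoing $v$-path of $i$ new elements without concept names.

The old elements are those with a $u$-successor, and their $v$-paths tell them apart. So the quotient by $\sim$ can only identify new elements. Every individual occurs in an assertion over $\sig(E)$, hence the homomorphisms $h$ from ABoxes in $E$ are as before. The tree concepts over $\sig(E)$ that hold at old elements are also as before, and so is reachability between old elements. By the proof of Lemma~\ref{lem:profile}, each $h$ makes the same queries true as before. The quotient is thus a witness for $\sig(E)\cup\{u,v\}$.
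\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:codeI}]
Choose $k$ maximal such that some element $m$ of $\Cm$ has, for some role $r$, distinct $r$-neighbors $m_1,m_2$ with $\mu_k(m_1)=\mu_k(m_2)$. The fork shows that $k=0$ qualifies, and a maximum exists because $\Cm$ is finite and reduced. Put $\lambda=\mu_{k+1}$. Then $\Cm$ is \emph{deterministic}: for every role $s$, distinct $s$-neighbors of an element have different $\lambda$-values.

For an interpretation with a homomorphism $\pi$ to $\Cm$, we say that an $s$-neighbor $w$ has \emph{kind} $(s,\pi(w))$. Let $\widehat\Cm$ be a finite connected covering of $\Cm$ without cycles of length at most $n$. Being a covering means that each element $z$ has the concept names of $\pi(z)$ and exactly one neighbor of each kind that occurs at $\pi(z)$. Such coverings are standard, see \citep{Otto04}. One takes a component of the product of $\Cm$ with a finite group that has a generator for each edge and no non-trivial relation of length at most $n$.

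Fix $x$ in $\widehat\Cm$ with $\pi(x)=m$. Let $y$ and $y'$ be its neighbors of kinds $(r,m_1)$ and $(r,m_2)$. Let $\ind(\B)=\{a_1,\dots,a_l\}$. We build $\Hm$ from the following parts, with concept names given by $\pi$.
\begin{itemize}
\item A new element $v$ with $\pi(v)=m$. For each neighbor $z\neq y'$ of $x$, we take a separate copy of $\widehat\Cm$ and join $v$ to the copy of $z$ in the way $x$ is joined to $z$. The copy used for $z=y$ is $\widehat\Cm_0$.
\item Further copies $\widehat\Cm_1,\dots,\widehat\Cm_{ln}$. Writing $x_i,y_i,y'_i$ for the copies of $x,y,y'$ in $\widehat\Cm_i$, we make $y_{i+1}$ an $r$-neighbor of $x_i$ for $0\leq i<ln$.
\item For $1\leq j\leq l$, a copy $\widehat\Cm^j$, in which the copy of $x$ is called $x^j$. We make $y'_{jn}$ an $r$-neighbor of $x^j$. We identify $a_j$ with an element of $\widehat\Cm^j$ that $\pi$ maps to $f(a_j)$.
\item The role assertions of $\B$.
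\end{itemize}
Without the edges of $\B$, the copies are joined in a tree-like way, and the individuals are more than $n$ steps apart. This gives Point~2.

The interpretation $\Hm$ is connected and $\pi$ is onto. Every element has neighbors of all kinds that occur at its image, except that $v$ lacks $(r,m_2)$, for which $(r,m_1)$ is a substitute. So $\pi$ is typed by Lemma~\ref{lem:types}. As $\mu_k(m_1)=\mu_k(m_2)$, induction on $i\leq k+1$ shows that $\pi$ preserves $\mu_i$, and hence $\lambda$.

It remains to show that every element of $\Hm$ is \emph{unique}, that is, bisimilar only to itself. Record for each path its roles and $\lambda$-values. An element $z\neq v$ lies in a covering, so the same records start at $z$ and at $\pi(z)$. In the deterministic $\Cm$, having the same records is a bisimulation and hence the identity. Thus bisimilar elements other than $v$ have the same image under $\pi$.

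Assume that $w\sim v$ with $w\neq v$, and choose $w=y_0$ if $y_0\sim v$. Then $w$ has an $r$-neighbor $w_1\sim y_0$. We have $w_1\neq v$: this is clear if $y_0\not\sim v$, and otherwise holds because $v$ is not an $r$-neighbor of $y_0$. So $\pi(w_1)=m_1$. Now $\pi(w)$ and $m$ are $r^-$-neighbors of $m_1$ with the same $\lambda$-value, so $\pi(w)=m$. Then $w$ has an $r$-neighbor with value $\lambda(m_2)$, while $v$ has none. This contradiction shows that $v$ is unique.

Uniqueness spreads by the following rule. \emph{If $z$ is unique, $w$ is a neighbor of $z$, and all other neighbors of $z$ of the same kind are unique, then $w$ is unique.} Indeed, any $w'\sim w$ is a neighbor of $z$ for the same role, since $z$ is unique. It has the same kind by determinism, so $w'=w$.

The rule first covers all neighbors of $v$, including $y_0$. It then covers $x_0,y_1,x_1,y_2,\dots$ in this order, then all $y'_i$, and then all $x^j$. Next, follow a simple path in $\widehat\Cm^j$ from $x^j$ to $a_j$. Before $a_j$, the only neighbor outside this copy is the unique element $y'_{jn}$. So $a_j$ is unique. At this point, both endpoints of every edge that does not belong to a copy are unique. Each copy is connected and contains a unique element, so the rule covers all remaining elements.
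\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mosaic}]
``$\Leftarrow$''. If $\Cm$ obeys $P$, we are done. Otherwise, take $\Hm$ and $\pi$ from Lemma~\ref{lem:codeI}. The image in $\Hm$ of a component of a positive ABox is connected and has at most $n$ elements. If it contains no individual, then it is a tree. Since $\mu_n(m)=m$ in $\Gm$, it maps into the mosaic $\pi(z)$ for any of its elements $z$, with types sent to equal labels. If it contains an individual, then it consists of edges of $\B$ and of trees that each contain exactly one individual. It then maps in the same way into the structure of Condition~1. In both cases the target obeys $P$. So $\Hm$ obeys $P$ and realizes $\tau$.

``$\Rightarrow$''. Let $h$ be a homomorphism with profile $\tau$ from $\B$ to a finite connected reduced $\K$ that obeys $P$. If $\K$ has no edge, then it is a single point, and $f=\mu_n\circ h$ gives $\Cm\cong\K$. Otherwise, fix $a\in\ind(\B)$ and a path $w_0$ of length $n$ from $h(a)$.

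For each path $w$ that extends $w_0$, let $\Um_w$ be the least part of $\K_{\B,h}$ that contains $\B$, contains all prefixes of $w$ in the unraveling at $a$, and is closed under listed steps. By Lemma~\ref{lem:types}, its natural homomorphism to $\K$ is typed. So $\Um_w$ obeys $P$. It has at most $b$ steps at each element, so $\mu_n$ maps it to $\Gm$.

Let $f$ be the restriction of $\mu_n$ to $\ind(\B)$, evaluated in $\Um_{w_0}$. Its profile is $\tau$. Condition~1 holds because the structure in it maps to $\Um_{w_0}$. For Condition~2, assume that $\Cm$ has no fork. We show $\Cm\cong\K$.

All $\Um_w$ agree within distance $n$ of $a$. Thus $\mu_n$ sends $a$ to $f(a)$ in each of them and maps each of them into $\Cm$. Let $m(w)$ be the value of $\mu_n$ at $w$ in $\Um_w$. Since $\Cm$ is reduced and has no fork, a path in $\Cm$ is determined by its start, its roles, and its types. So $m(w)$ is the end of the unique path from $f(a)$ that has the roles and types of $w$.

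We claim that the pairs $(\tail(w),m(w))$ form a bisimulation. Types agree. If $d$ is an $r$-neighbor of $\tail(w)$, then $m(wrd)$ is an $r$-neighbor of $m(w)$, by uniqueness of paths. Conversely, let $m'$ be an $r$-neighbor of $m(w)$. By the definition of $\Gm$, the element $w$ of $\Um_w$ has an $r$-neighbor of type $\tp(m')$. Hence $\tail(w)$ has an $r$-neighbor $d$ of this type, and $m(wrd)=m'$ because $m(w)$ is not a fork. As $\K$ and $\Cm$ are connected and reduced, they are isomorphic.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $U_j$ be the set of $\leq$-minimal members of $\{\sk_j(d)\mid d\in\Delta^\I\}$. Let $v(j)=(v_D,\dots,v_0)$, where $v_k$ counts the members of $U_j$ with $k$ stars.

Suppose that $j\geq n$ is not stable, and put $j'=\Phi(j)$. Then some member of $U_j$ is not the $j'$-sketch of any element, so $U_j\setminus U_{j'}\neq\emptyset$. Let $u=\sk_{j'}(d)\in U_{j'}\setminus U_j$. There is a $t\in U_j$ with $t\leq\sk_j(d)\leq u$. As $t\neq u$, the sketch $t$ has more stars than $u$, and $t\notin U_{j'}$ by minimality of $u$. So every new minimal sketch has fewer stars than some lost one. Hence $v(j')$ is lexicographically smaller than $v(j)$.

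The rest is the usual estimate for controlled descending sequences, compare \citep{Schmitz16}. Put $\Phi_0=\Phi$ and $\Phi_{k+1}(j)=\Phi_k^{\Phi(j)}(j)$. We claim that if none of $j,\Phi(j),\Phi^2(j),\dots,\Phi_k(j)$ is stable, then $v(j)$ and $v(\Phi_k(j))$ differ at some index $\geq k$. The case $k=0$ was just shown. If the claim failed for $k+1$, then the entries above $k$ would be constant along the whole sequence. By induction, entry $k$ would decrease $\Phi(j)$ times. But it is initially smaller than $\Phi(j)$.

There is no index $\geq D+1$, so some $j\leq\Phi_{D+1}(n)$ is stable. Choose $c$ with $\Phi\leq F_c$ on positive arguments. If $\Phi_k\leq F_i$, then $\Phi_{k+1}(j)\leq F_{i+1}(F_i(j))\leq F_{i+2}(j)$. Thus $\Phi_{D+1}\leq F_{c+2D+2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Put $S=S_j$ and $S'=S_{\Phi(j)}$. We first build an interpretation $\Gm_1$ in three steps.
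\begin{itemize}
\item Take the $\approx_n$-classes $[d]$, with an $r$-edge from $[d]$ to $[e]$ for each $(d,e)\in r^\I$. Each $s\in S$ forms a class of its own, which we identify with $s$.
\item For each class outside $S$, choose a representative $d$ and attach a copy of $T(d^\circ)$. By stability, each position has its tail $e$ either in $S$ or outside $S'$, and $d^\circ\notin S'$. Identify the top position with $[d]$. Identify any other position with $[e]$ if $e\in S$ or the position has depth $n$. The remaining positions are new \emph{inner} elements.
\item For each $d\in R\setminus S$, add a \emph{root} $\hat d$ that has the outgoing edges of $[d]$ and no incoming edge.
\end{itemize}
Every element gets the concept names of the element of $\I$ from which it stems. By Lemma~\ref{lem:types}, it also has the type of that element. Here, Condition~3 holds for classes because paths of $\I$ project to them. For inner elements it holds because of the listed steps, which end in classes. By the choice of $\Phi$, we have $|\Delta^{\Gm_1}|<\Phi(j)$.

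\smallskip\noindent
\textbf{Claim 1.} $\Gm_1$ is flexible over $S$.

The edges that leave elements of $S$ are those of $\I$, which gives the first condition. An element $e\notin S'$ has $\rho(e)>|S|+1$. It thus has a successor outside $S$, and its listed successor with maximal $\rho$ is outside $S$. In $T(d^\circ)$, a position of depth less than $n$ with tail outside $S'$ therefore has a child with tail outside $S$, and hence outside $S'$. So every element of $\Gm_1$ outside $S$ has a successor outside $S$ and reaches a class $[e]$ with $e\notin S'$.

Assume that such an $[e]$ reaches no fork outside $S$. We show that
\[\{(d,g)\mid d\text{ is reachable from $e$ in $\I$, and $g\sim[d]$ in $\Gm_1$}\}\]
is a bisimulation. Edges of $\I$ are matched by construction. Conversely, an $r$-successor of $g$ is bisimilar to an $r$-successor $g'$ of $[d]$. If $d\in S$, then $g'$ is an $r$-successor of $d$ in $\I$. Otherwise, some member of $[d]$ has an $r$-successor of type $\tp(g')$; for an edge from an attached tree, this holds because comparable sketches have the same roles and types. Hence $d$ has such a successor $d'$. As $[d]$ is not a fork, $[d']\sim g'$.

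So every element reachable from $e$ is bisimilar to an element of $\Gm_1$. Since $\I$ is reduced, $\rho(e)\leq|\Delta^{\Gm_1}|<\Phi(j)$. This contradicts $e\notin S'$ and proves Claim~1.

\smallskip
For $g\in\Delta^{\Gm_1}$ and $d\in\Delta^\I$, write $g\preceq_id$ if
\begin{itemize}
\item $\tp(g)=\tp(d)$, and $g\in S$ implies $g=d$;
\item if $i>0$ and $g\notin S$, then for each $r$-successor $g'$ of $g$ there is an $r$-successor $d'$ of $d$ with $g'\preceq_{i-1}d'$.
\end{itemize}
By induction on $i$, if $g\preceq_id$ and $d\approx_id'$, then $g\preceq_id'$.

\smallskip\noindent
\textbf{Claim 2.} Every $g\in\Delta^{\Gm_1}$ has a $d$ with $g\preceq_nd$, and $\hat d\preceq_nd$ holds for all roots.

We show $[d]\preceq_id$ for all $d$ by induction on $i\leq n$. By the preceding remark, we may assume that $d$ is the representative of its class, and the cases $d\in S$ and $i=0$ are trivial. An edge of $[d]$ that stems from $(d_1,e)\in r^\I$ with $d_1\approx_nd$ is matched by an $r$-successor $e'\approx_{n-1}e$ of $d$, using the induction hypothesis and the remark.

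Now consider the attached tree. The trees $T(d^\circ)$ and $T(d)$ have the same shape, roles, and types, and a tail in $S$ in the former is also the tail at that position in the latter. By downward induction on $k\geq1$, the element of $\Gm_1$ at a position of depth $k$ is $\preceq_{n-k}$-related to the tail of that position in $T(d)$. The case $k=1$ matches the remaining edges of $[d]$.

The statement for roots follows. Finally, an inner element with tail $e$ is $\preceq_n$-related to $e$, by induction from the leaves, which are classes. This proves Claim~2.

\smallskip
To obtain $\Gm$, we let elements remember a bounded part of their history, a common device in proofs of finite controllability. Consider the paths of $\Gm_1$ that start at a root and avoid $S$. Identify two of them if their lengths agree modulo $n+1$ and their last $n$ steps agree, including the $n+1$ elements involved. For this comparison, short paths are padded on the left with dummy symbols. The domain of $\Gm$ consists of $S$ and the resulting classes $\langle w\rangle$, which gives the size bound.

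The set $S$ keeps its concept names and edges, and $\langle w\rangle$ has the concept names of $\tail(w)$. For each $r$-successor $g$ of $\tail(w)$, it has an $r$-edge to $g$ if $g\in S$, and to $\langle wrg\rangle$ otherwise. So far, $\tail$ is a bisimulation to $\Gm_1$. Finally, add a \emph{root edge} for $r$ from $\langle\hat d\rangle$ to $\langle\hat e\rangle$ whenever $(d,e)\in r^\I$ and $d,e\in R\setminus S$. By Lemma~\ref{lem:types}, this changes no type. Point~2 is now immediate.

Elements other than roots cannot reach a root, so they remain bisimilar to their tails. Each element outside $S$ has a successor outside $S$ that is not a root. From there, a path to a fork in $\Gm_1$ lifts to a path to a fork in $\Gm$. Claim~1 thus gives Point~1.

For Point~3, let $X$ be a set of at most $n$ elements of $\Gm$. Map $X\cap S$ identically. Let $Y$ be a component of the undirected graph on $X\setminus S$ without the root edges. The path lengths in $Y$ miss a residue modulo $n+1$. Hence there is a height function $Y\to\{0,\dots,n-1\}$ that attains $0$ and increases by one along every edge. For $x\in Y$ of height $k$, let $\theta(x)$ consist of the last $k$ steps of $x$. Along an $r$-edge from $x$ to $y$, we have $\theta(y)=\theta(x)\,r\,\tail(y)$.

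By connectedness, all $\theta(x)$ start at the same $g$. This $g$ is the tail of an element of height $0$, so it is not a dummy. In particular, if $Y$ contains $\langle\hat d\rangle$, then that element has height $0$ and $g=\hat d$.

Take $d$ with $g\preceq_nd$ as in Claim~2. Consider the tree of paths from $g$ of length at most $n$ that stop on entering $S$. The relation $\preceq$ yields a map from this tree to $\I$ that preserves edges and types, sends $g$ to $d$, and sends each path that ends in $s\in S$ to $s$. Compose it with $\theta$. The result preserves the edges inside $Y$ other than root edges, and the edges from $Y$ to $S$. Doing this for all $Y$ maps each $\langle\hat d\rangle$ to $d$, so root edges are preserved as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
We extend $\Gm$ to an interpretation $\Hm'$ with a typed homomorphism $\pi$ onto $\Gm$ that is the identity on $\Gm$, and such that bisimilar elements have the same image. The quotient $\J=\Hm'/{\sim}$ is then as required. The image of an element will be encoded by its number of non-bisimilar successors.

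Let $\delta$ be two more than the maximal number of edges that leave an element of $\Gm$. Let $g_1,\dots,g_l$ be the elements outside $S$, and put $\beta(g_i)=i(\delta+1)$. Choose $N\geq2$ minimal such that $\binom{\lfloor N/\beta(g)\rfloor}{2}\geq N$ for all $g\notin S$. Taking unions of two out of $\lfloor N/\beta(g)\rfloor$ disjoint sets of size $\beta(g)$, we obtain sets $Y_{g,1},\dots,Y_{g,N}\subseteq\{1,\dots,N\}$ with
\[|Y_{g,i}|=2\beta(g)\qquad\text{and}\qquad|Y_{g,i}\setminus Y_{g,i'}|>\delta\quad\text{for }i\neq i'.\]

\emph{Step 1.} We extend $\Gm$ to an interpretation $\Hm$ in which $\pi^{-1}(g)$ contains $N$ pairwise non-bisimilar elements for each $g\notin S$. Elements are added one at a time, each without incoming edges, so types and bisimilarity among earlier elements do not change. A new element over $g$ has the concept names of $g$ and realizes the same pairs of a role and a successor type. It thus has the type of $g$. It also has at most $\delta$ outgoing edges and a successor outside $S$.

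Let $g\notin S$ be a fork, with $r$-successors $g'\not\sim g''$ of the same type. Fix an edge from $g$ to an element outside $S$. By symmetry, we may assume that it is not an $r$-edge to an element bisimilar to $g''$. Add a copy of $g$ without the $r$-edges to elements bisimilar to $g''$. Now $\pi^{-1}(g)$ has two non-bisimilar elements.

Next, let $g,g'\notin S$ be joined by an $r$-edge from $g$ to $g'$, and let $\pi^{-1}(g')$ contain $i\geq2$ pairwise non-bisimilar elements. For each set $Z$ of one or two of them, add a copy of $g$ whose $r$-successors of type $\tp(g')$ are exactly the members of $Z$, its other edges being those of $g$. This gives at least $i+1$ pairwise non-bisimilar elements over $g$.

By flexibility, each $g\notin S$ starts a path outside $S$ that ends in a fork and has length between $N$ and $N+|\Delta^\Gm|$. Working backwards along these paths, and never using more than $N$ elements at a stage, yields $\Hm$.

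\emph{Step 2.} Let $K=|\Delta^\Hm|$. The domain of $\Hm'$ consists of $\Delta^\Gm$ and all $(x,k,i)$ with $x\in\Delta^\Hm\setminus S$, $0\leq k\leq K$, and $1\leq i\leq N$. We set $\pi(x,k,i)=\pi(x)$ and copy concept names along $\pi$.

The \emph{base edges} are the edges of $\Gm$ and the following. For each $(x,y)\in r^\Hm$ with $x\notin S$, there is an $r$-edge from $(x,k,i)$ to $y$ if $y\in S$, and to $(y,(k+1)\bmod(K+1),1)$ otherwise. With these edges only, $(x,k,i)$ is bisimilar to $x$, so $\pi$ is typed.

We assign to each element $z\notin S$ a role and a \emph{list} of $N$ elements.
\begin{itemize}
\item Let $z=(x,k,i)$ with $k<K$. Fix an $r$-successor $y\notin S$ of $x$ in $\Hm$, depending only on $x$. The role is $r$ and the list is $(y,k+1,1),\dots,(y,k+1,N)$.
\item Let $z=(x,K,i)$ or $z\in\Delta^\Gm$. Depending only on $\pi(z)$, fix an $r$-successor $g'\notin S$ of $\pi(z)$ in $\Gm$, and pairwise non-bisimilar $y_1,\dots,y_N$ over $g'$ in $\Hm$. The role is $r$ and the list is $(y_1,0,1),\dots,(y_N,0,1)$.
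\end{itemize}
Add \emph{code edges} with this role from $z$ to the list entries whose index is in $Y_{\pi(z),i}$, where $i=1$ if $z\in\Delta^\Gm$. The map $\pi$ is still a homomorphism, and it is still typed by Lemma~\ref{lem:types}.

For $k<K$, the $r$-successors of $(x,k,i)$ project exactly onto those of $x$. Hence $(x,k,i)$ and $x$ satisfy the same concepts of role depth at most $K-k$. The entries of each list of the second form are therefore pairwise non-bisimilar.

Now suppose that the common list of $(x,k,1),\dots,(x,k,N)$ has pairwise non-bisimilar entries, and let $i\neq i'$. The code edges of $(x,k,i)$ reach more than $\delta$ bisimulation classes that the code edges of $(x,k,i')$ do not reach. The at most $\delta$ base edges of $(x,k,i')$ cannot make up for this, so $(x,k,i)\not\sim(x,k,i')$. By downward induction on $k$, all lists have pairwise non-bisimilar entries.

Thus the successors of any $z\notin S$ meet between $2\beta(\pi(z))$ and $2\beta(\pi(z))+\delta$ bisimulation classes, while those of an element of $S$ meet at most $\delta$. These ranges are pairwise disjoint, and the elements of $S$ are pairwise non-bisimilar. So bisimilar elements have the same image. All sizes in the construction are polynomial in $|\Delta^\Gm|+|\Sigma|$.
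\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
Let $\Top$ be a fresh concept name. Extend the head of each disjunctive rule by the disjuncts $\Top(a)$, for all individuals $a$ of its ABox. Let $\ell$ bound the length of the extended heads, and put $\Sigma=\Sigma_0\cup\{\Top,s_0,\dots,s_\ell\}$ with fresh role names $s_i$. The negative example is $(\{G(a)\},\Top(a))$. The positive examples are the following.
\begin{enumerate}
\item $(\{\Top(a)\},C(a))$, $(\{\Top(a)\},\exists x\,r(a,x))$, and $(\{\Top(a),r(a,b)\},\Top(b))$, for all concept names $C$ and role names $r$ in $\Sigma$.
\item $(\{r(a,b),\Top(b)\},\Top(a))$ for $r\in\Sigma_0$, and $(\{s_i(a,b)\},\Top(b))$ for all $i$.
\item $(\{\alpha\},\exists x\,s_i(a,x))$ for all $i$ and all assertions $\alpha$ over $\Sigma_0$ of the form $C(a)$, $r(a,b)$, or $r(b,a)$.
\item $(\{C(a)\},\exists x\,r(a,x))$ for each rule $C\sqsubseteq\exists r.\top$.
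\item For each extended rule $\A\to C_1(a_1)\vee\dots\vee C_k(a_k)$, the example $(\A^*,q^*)$. Here $o$ and the $w_i$ are fresh individuals, $i,j$ range over $1,\dots,k$, and
\begin{align*}
\A^*&=\A\cup\{s_0(w_i,o),\,s_i(a_i,w_i),\,C_i(o)\mid1\leq i\leq k\}\cup\{s_j(o,w_i)\mid i\neq j\},\\
q^*&=\exists w\,\bigl(s_0(w,o)\wedge\textstyle\bigwedge_j\exists y_j\,(s_j(y_j,w)\wedge C_j(y_j))\bigr).
\end{align*}
\end{enumerate}
By Item~1, $\sig(E)=\Sigma$.

In \ALC{}, the only edges of $\I_{\A^*,h}$ that enter an individual are those of $\A^*$. A match of $q^*$ must therefore send $w$ to some $w_i$ and $y_i$ to $a_i$, and it can send all other $y_j$ to $o$. Hence
\begin{equation}\label{eq:or}
\I_{\A^*,h}\models q^*\quad\text{if and only if}\quad h(a_i)\in C_i^\I\text{ for some }i.
\end{equation}
We now use Theorem~\ref{thm:char}.

``$2\Rightarrow1$''. Extend the given model by one element that satisfies all concept names in $\Sigma$ and has a loop for every role name. It is the only instance of $\Top$. Give every element an $s_i$-edge to it, for all $i$. The result is reduced. It satisfies Condition~(a), and Condition~(b) for Items~1 to~4. For Item~5, a homomorphism from $\A^*$ either sends an individual of $\A$ to the new element or maps $\A$ into the given model. In both cases the extended head holds, and \eqref{eq:or} applies.

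``$1\Rightarrow2$''. Let $\I$ be a witness. By Item~1, all instances of $\Top$ are bisimilar. By the negative example and Items~2 and~3, there is at least one. So there is exactly one, say $d_\top$, and it has all concept names and all loops.

Let $\J$ be the $\Sigma_0$-reduct of $\I$, restricted to the elements other than $d_\top$ that satisfy a concept name from $\Sigma_0$ or lie on an edge from $\Sigma_0$. By the negative example, $G^\J\neq\emptyset$. By Items~2 and~3, $\Delta^\J$ is closed under successors for role names in $\Sigma_0$, and each of its elements has $d_\top$ as its one $s_i$-successor. A bisimulation on $\J$, extended by $(d_\top,d_\top)$, is thus a bisimulation on $\I$. So $\J$ is reduced.

The rules $C\sqsubseteq\exists r.\top$ hold in $\J$ by Item~4. A homomorphism from the ABox $\A$ of a disjunctive rule to $\J$ extends to $\A^*$ by sending $o$ and all $w_i$ to $d_\top$. By \eqref{eq:or}, it satisfies a disjunct of the extended head. This disjunct is not of the form $\Top(a)$, so the original rule holds in $\J$.
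\end{proof}

\end{document}
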